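# Distribution-Free Inference on Linear Functionals of Conditional Quantile Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on a linear functional of a conditional quantile function normally relies on a smooth conditional density. We determine what is possible without any density condition. The quantile function is assumed to lie in a known Hölder ball of order $s$ on $[0,1]^d$, and the law of the data is otherwise arbitrary. We construct confidence bands with finite-sample coverage for its values, derivatives, average derivatives and conditional average derivatives. For all $s$ and $d$, we prove that their width at regular laws is optimal up to logarithms.

For average derivatives, a distribution-free interval can be asymptotically as short as the efficient Wald interval if $s>s_*(d)$, and it must be longer by a power of $n$ if $s<s_*(d)$. The thresholds are $s_*(1)=(1+\sqrt{17})/8$, $s_*(2)=3/2$, and $s_*(d)=d$ for $d\ge3$. If coverage is required conditionally on the covariates, the threshold is $d$ in every dimension. We also find the optimal length when monotonicity is the only restriction.

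## 1. Introduction

Quantile regression describes how covariates move each part of the distribution of an outcome. If $Y$ is log demand and $X$ contains log price, for example, an average derivative of the conditional $u$-quantile function $Q_u$ is an average price elasticity for consumers of rank $u$.

Belloni, Chernozhukov, Chetverikov and Fernández-Val [3] developed an asymptotic inference theory for this and other linear functionals of $Q_u$. Their pivotal method starts from an exact fact: given the covariates, the indicators $1\{Y_i\le Q_u(X_i)\}$ have a known law. Turning this fact into a band for a functional takes a linearization. They justify it by assuming, among other things, that the conditional density has a bounded derivative.

In this paper we ask how much of the theory survives without such assumptions. We require coverage, at every sample size, for every law whose quantile function lies in a given Hölder ball. Subject to this requirement, we seek the shortest intervals at regular laws.

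We answer the question for all four types of functional in [3]. For an average derivative, the optimal length is, up to logarithms,

$$
n^{-1/2}+\min\Big\{n^{-\frac{s}{s+d}},\ n^{-\frac{s}{2s+d}-\frac{\bar s}{3\bar s+d}}\Big\},\qquad \bar s=s\wedge1. \tag{1.1}
$$

The second term is $o(n^{-1/2})$ exactly when $s>s_*(d)$, where

$$
s_*(1)=\frac{1+\sqrt{17}}8\approx0.64,\qquad s_*(2)=\frac32,\qquad s_*(d)=d\quad(d\ge3). \tag{1.2}
$$

The first set of results constructs the bands. We keep the pivotal critical value and bound the linearization error from the data in two ways. The *scan bound* maximizes the error over all plausible quantile functions. The *collision bound* counts pairs of observations that fall in the same small bin. They give the two terms of the minimum in (1.1).

When $s>s_*(d)$, the finite-sample guarantee costs nothing to first order. By comparison, the asymptotic spline bands of [3] need $s>2d$ when their undersmoothing condition is checked with their sup-norm approximation bound.

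The second set of results shows that no other method does better. The lower bound holds at the Gaussian regression model. It needs only asymptotic coverage, and only over laws whose conditional densities are within a constant factor of a Gaussian density. We also show that conditional coverage, which purely pivotal methods provide, can cost an additional power of $n$.

Asymptotic theory under density conditions is given by Chaudhuri, Doksum and Samarov [9], by [3], by Chao, Volgushev and Cheng [8], and by Cattaneo, Feng and Shigida [7]. Chernozhukov, Hansen and Jansson [11] use pivotality for finite-sample inference in parametric quantile models. Dümbgen and Johns [12] invert sign tests to get bands for a monotone median curve. Takatsu and Kuchibhotla [22] construct honest confidence sets for the whole parameter in irregular M-estimation.

When the quantile function is unrestricted, Medarametla and Candès [19] show that intervals for a conditional median cannot shrink. Jang and Candès [14] avoid this obstacle by changing the target to a locally weighted quantile. To our knowledge, the optimal distribution-free length for averages of a smooth or monotone quantile function was not known.

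Several of our tools come from earlier work. Maximizing over a preliminary confidence set is the device of Berger and Boos [4]. Quadratic statistics are used for confidence statements by Robins and van der Vaart [21], Liu, Mukherjee and Robins [17], and Lee and Barber [16]. The exponent $s/(s+d)$ is familiar from boundary estimation and related problems [1, 15], and the analysis of the scan bound uses truncated chaining as in Birgé and Massart [5]. Lower bounds by random signs go back to Ingster [13] and Birgé and Massart [6].

Two steps are new. One is a chaining argument in which each link is controlled by a collision statistic. The other hides a perturbation of the density along a random surface that is shifted and tilted at every scale.

We do not determine the logarithmic factors, so the case $s=s_*(d)$ is settled only up to logarithms. Outside Section 5, the Hölder ball is taken as known, as is usual in honest nonparametric inference [2, 18]. We do not optimize constants or study computation.

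**Plan of the paper.** Section 2 sets up the problem. Section 3 constructs the bands, and Section 4 gives the lower bounds. Section 5 treats monotone quantile functions. All proofs are in the appendices.

**Notation.** We write $A\lesssim B$ if $A\le CB$, and $A\lessapprox B$ if $A\le CB\log^Cn$, where $C$ depends on neither $n$ nor the law of the data. We write $Pf=\int f\,dP$, and $f_\pm$ for the positive and negative parts of $f$. The Frobenius norm is $\|\cdot\|_F$. The standard normal density and distribution function are $\phi$ and $\Phi$. The largest integer strictly below $s$ is $[s]$.

## 2. Distribution-Free Framework

### 2.1. Model

Let $\Omega=\Omega(s,L)$ consist of the functions on $[0,1]^d$ whose derivatives up to order $[s]$ are bounded by $L$, with those of order $[s]$ being $(s-[s])$-Hölder with constant $L$. We observe $n$ independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$. For each quantile index $u$ of interest, the model is

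$$
P\big(Y\le Q_u(X)\mid X\big)=u\ \text{ a.s.},\qquad Q_u\in\Omega. \tag{2.1}
$$

Neither $X$ nor $Y$ needs a density. If several functions satisfy (2.1), coverage is required for each of them.

### 2.2. Linear Functionals

Write $x=(x_1,x_2)\in\mathbb R^k\times\mathbb R^{\bar d}$, where $0\le k\le d$ and $\bar d=d-k$. Fix a multi-index $\nu$ of order $q<s$ and a continuous weight $w\not\equiv0$. Define

$$
\theta_z(g)=\int_{[0,1]^{\bar d}}\partial_{x_1}^\nu g(z,x_2)\,w(x_2)\,dx_2,\qquad \theta(u,z)=\theta_z(Q_u).
$$

This covers the functionals in [3]:

1. Values and derivatives have $k=d$ and $w=1$.
2. Average derivatives $\int\partial_jQ_u(x)\mu(x)\,dx$ have $k=q=0$ and $w=-\partial_j\mu$, for a $C^1$ weight $\mu$ that vanishes near the boundary.
3. Conditional average derivatives have $k=q=1$.

Bands are simultaneous over a grid $I$ of pairs $(u,z)$. The grid lies in a fixed compact subset of $(0,1)^{1+k}$, and $\log|I|\lesssim\log n$.

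### 2.3. Regularity Condition

The following condition is used only to evaluate width. Fix a large constant $M$, which the procedure does not need to know.

**Condition R.** *For each $u$ of interest, (2.1) holds and $(X,Y-Q_u(X))$ has a density $p_u(x,e)$. Moreover:*

*R.1. Both $p_u$ and the density of $X$ are bounded by $M$.*

*R.2. $|p_u(x,e)-p_u(x,0)|\le M|e|$ for all $x$ and $e$.*

*R.3. The function $\pi_u=p_u(\cdot,0)$ belongs to $\Omega(s,M)$ and is at least $1/M$.*

Let $\mathcal R$ be the set of these laws. For a single index $(u,z)$ and $\alpha\in(0,1/4)$, the *optimal length* is

$$
\mathcal L_n=\inf_C\ \sup_{P\in\mathcal R}\ \operatorname{median}_P|C|.
$$

The infimum is over all intervals that cover $\theta(u,z)$ with probability at least $1-\alpha$ whenever (2.1) holds.

### 2.4. Additional Notation

Put $\rho=s/(2s+d)$ and $\tau=\bar s/(3\bar s+d)$, and define

$$
a_0=\frac1{2s+k},\qquad a_1=\frac1{s+d},\qquad a_2=\frac{\rho+\tau}{s+k\tau},\qquad a=a_0\wedge(a_1\vee a_2).
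$$

The classical rate for $\theta(u,z)$ is $n^{-(s-q)a_0}$. Note that $a\ge1/(2s+d)$.

For $k=0$, the inequality $a_1\vee a_2>a_0$ says that $s>d$ or $\rho+\tau>1/2$. The latter reads $4s^2-sd-d^2>0$ when $s\le1$, and $s>d(d+1)/4$ when $s\ge1$. This gives (1.2).

## 3. Confidence Bands with Finite-Sample Coverage

Set

$$
b=n^{-a},\qquad r=n^{-\rho}\log^2n,\qquad \epsilon=n^{-s/(3s+d)},\qquad J=\lceil\tau\log_2(nb^k)\rceil.
$$

Let $\ell$ be the smallest odd integer with $(3J+7)|I|(2/3)^\ell\le\alpha/n$, so that $\ell\asymp\log n$. Split the data into two pilot samples of size $n_0=\lfloor n/\log n\rfloor$ and a main sample of size $N=n-2n_0$. Let $\mathbb P_N$ be the empirical measure of the main sample. If $N<2\ell$, report $\mathbb R$.

We fix $(u,z)\in I$ and mostly suppress it. Take a bounded kernel $K$ on $[-1/2,1/2]^k$ with $\int K(t)t^\iota\,dt=\nu!\,1\{\iota=\nu\}$ for all $|\iota|\le[s]$. Put

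$$
W(x)=K\big((x_1-z)/b\big)w(x_2),\qquad B_n=\sup_{g\in\Omega}\Big|b^{-k-q}\int Wg-\theta_z(g)\Big|.
$$

Then $W$ is supported on a slab $S\subset[0,1]^d$ of volume $|S|\le b^k$. Taylor's formula gives $B_n\lesssim b^{s-q}$. If $k=0$, then $W=w$ and $B_n=0$.

### 3.1. Pilot Estimators

Divide $[0,1]^d$ into $H=\lceil n^{1/(2s+d)}\rceil^d$ equal cubes. Let $N_D$ count the observations of the first pilot sample in the cube $D$. Let $\mathcal G$ be the set of $g\in\Omega$ such that, in this sample,

$$
\Big|\sum_{X_i\in D}\big(u-1\{Y_i\le g(X_i)\}\big)\Big|\le\sqrt{N_D(\ell+\log H)}\quad\text{for all }D. \tag{3.1}
$$

If for some $u$ the set $\mathcal G$ is empty or has sup-norm diameter above $r$, report $\mathbb R$ at every index. Otherwise choose $\tilde Q\in\mathcal G$ and put $E=Y-\tilde Q(X)$.

Next divide $[0,1]^d$ into $\lceil\epsilon^{-1/s}\rceil^d$ equal cubes. Let $\Pi$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree $[s]$ on these cubes. From the second pilot sample compute

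$$
\tilde\pi(x)=\frac1{2\epsilon n_0}\sum_i\Pi(x,X_i)1\{|E_i|\le\epsilon\},\qquad v=\frac{W}{\tilde\pi\vee(1/\log n)},\qquad \bar v=\|v\|_\infty.
$$

### 3.2. Pivotal Decomposition

For a function $\delta$ of $x$, define

$$
\chi_\delta(x,e)=1\{e\le\delta(x)\}-1\{e\le0\},\qquad R(\delta)=\mathbb P_N[v(X)\chi_\delta(X,E)]-\int W\delta.
$$

We estimate $\int WQ_u$ by $\hat T=\int W\tilde Q+\mathbb P_N[v(X)(u-1\{E\le0\})]$. With $\delta^*=Q_u-\tilde Q$, we have the identity

$$
\hat T-\int WQ_u=\mathbb P_N\big[v(X)(u-1\{Y\le Q_u(X)\})\big]+R(\delta^*). \tag{3.2}
$$

The first term on the right is pivotal. Put $\widehat{\rm se}^2=u(1-u)\mathbb P_Nv^2/N$, and let $U_i^*$ be independent uniform variables. Let $c^*$ be the $(1-\alpha+\alpha/n)$-quantile, given the data, of

$$
\max_{(u,z)\in I}\ \Big|\frac1N\sum_iv(X_i)(u-1\{U_i^*\le u\})\Big|\Big/\widehat{\rm se},
$$

where the sum runs over the main sample and $0/0=0$.

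### 3.3. Two Bounds on the Remainder

The *scan bound* is

$$
R_1=\sup_{g\in\mathcal G}|R(g-\tilde Q)|.
$$

The collision bound uses bins at levels $j=0,\dots,J$. Put $\sigma_j=2^{-j}r$ and $h_j=c_0r^{1/s}2^{-j/\bar s}$, with $c_0$ from Lemma 1. Bisect each side of $S$ as often as needed to make it at most $h_j$. This gives nested partitions $\mathcal D_j$ of $S$ into $m_j$ congruent boxes. The *bins of level $j$* are the sets

$$
B=D\times\big((i-1)\sigma_j,\ i\sigma_j\big],\qquad D\in\mathcal D_j,\quad -2^j<i\le2^j,
$$

in the $(x,e)$ space.

Form $\ell$ pairs of groups from the main sample, all disjoint and of size $N_1=\lfloor N/(2\ell)\rfloor$. Given a vector-valued function $\xi$ of $(X,E)$, take the inner product of the two group means of $\xi$ in each pair. Let $\mathsf M(\xi)$ be the median of these $\ell$ numbers. With $B$ ranging over the bins of level $j$, define

$$
\gamma_j=\sqrt{2\mathsf M\big((1_B)_B\big)}+\frac{24}{N_1},\qquad
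\Delta_j^\pm=2\Big[\mathsf M\Big(\big(v_\pm1_B-\textstyle\int_BW_\pm\,dx\,de\big)_B\Big)\Big]_++\frac{24\bar v^2\gamma_j}{N_1}.
$$

The *collision bound* is

$$
R_2=2\bar v\Big\{\Big(\frac{\sqrt{m_0}\,\gamma_0\ell}N\Big)^{1/2}+\frac\ell N\Big\}+4\sigma_J\|W\|_\infty|S|+2\sum_\pm\sum_{j=0}^J\big(m_j\Delta_j^\pm\big)^{1/2}.
$$

### 3.4. Coverage and Width

The band is

$$
C(u,z)=b^{-k-q}\hat T\ \pm\ \Big\{b^{-k-q}\big(c^*\,\widehat{\rm se}+R_1\wedge R_2\big)+B_n\Big\}.
$$

**Theorem 1 (Finite-Sample Coverage).** *For every $n$ and every law satisfying (2.1),*

$$
P\big(\theta(u,z)\in C(u,z)\text{ for all }(u,z)\in I\big)\ge1-\alpha.
$$

**Theorem 2 (Width and Efficiency).** *The following statements hold uniformly over $\mathcal R$.*

*(1) With probability tending to one, $\max_I|C(u,z)|\lessapprox n^{-(s-q)a}$.*

*(2) If $k=0$ and $s>s_*(d)$, then uniformly over $I$,*

$$
|C(u)|=2c^*\sqrt{\mathcal V(u)/n}\,(1+o_P(1)),\qquad \mathcal V(u)=u(1-u)\,\mathbb E\Big[\frac{w(X)^2}{\pi_u(X)^2}\Big].
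$$

*If in addition $I$ is a single point, then $c^*\to_P\Phi^{-1}(1-\alpha/2)$.*

Here $\mathcal V(u)$ is the variance of the efficient influence function $w(X)(u-1\{Y\le Q_u(X)\})/\pi_u(X)$. Part (2) thus recovers the length of the efficient Wald interval.

**Comment 1 (Origin of the two exponents).** Take $k=0$ and ignore logarithms. A disturbance of the density in a layer of thickness $t$ around the graph of $Q_u$ can move the functional by order $t$. The layer holds about $nt$ observations. A search over all smooth surfaces detects the disturbance when $nt$ exceeds their entropy $t^{-d/s}$. A count of collisions detects it when $(nt)^2$ exceeds the number of bins, which is $r^{-d/s}(r/t)^{1+d/\bar s}$. Solving for $t$ gives the two terms of the minimum in (1.1).

## 4. Lower Bounds and the Optimal Length

Fix one index $(u,z)$. For $g\in\Omega$, let $P_g$ be the Gaussian regression model

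$$
X\sim\text{Uniform}[0,1]^d,\qquad Y\mid X\sim N\big(g(X)-\Phi^{-1}(u),\,1\big).
$$

It has $Q_u=g$, and it belongs to $\mathcal R$ when $M$ is large.

Let $\mathcal P_0$ be the set of laws satisfying (2.1) with three further properties:

- $X$ is uniform.
- The conditional density lies between $1/2$ and $3/2$ times that of some $P_g$.
- Every conditional quantile curve belongs to $\Omega$ up to an additive constant.

**Theorem 3 (Lower Bound).** *Suppose that the intervals $C_n$ have coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal P_0$. Then*

$$
\liminf_{n\to\infty}\ \sup_{g\in\Omega}P_g\Big(|C_n|\ge n^{-(s-q)a}\log^{-(s+4)}n\Big)\ge1-2\alpha.
$$

Theorems 1–3 together give the main result.

**Corollary 1 (Optimal Distribution-Free Length).** *For all $s$, $d$, $k$ and $q<s$,*

$$
n^{-(s-q)a}\lessapprox\mathcal L_n\lessapprox n^{-(s-q)a}.
$$

*For $k=0$, the efficient Wald length is attained if $s>s_*(d)$, while $\sqrt n\,\mathcal L_n$ grows as a power of $n$ if $s<s_*(d)$.*

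**Comment 2 (Sample splitting and the Donsker condition).** Subgraphs of Hölder functions form a Donsker class when $s>d$. Sample splitting is the usual way to avoid such a condition [10], and it works within $\mathcal R$. Indeed, for $k=0$, Lemma 4 shows that $R(\delta^*)$ is of order $r\epsilon+\sqrt{r/n}$ up to logarithms. So the plain Wald interval around $\hat T$ is asymptotically valid over $\mathcal R$ whenever $s>d(1+\sqrt{17})/8$. Theorem 3 shows that this depends on the bound R.2. Without it, and for $d\ge3$, root-$n$ length is impossible for every $s<d$.

Theorem 1 averages over the covariates, whereas the exact pivotal inference of [11] conditions on them. Call an interval *conditionally valid* if it covers $\theta_z(Q)$ with probability at least $1-\alpha$ for all fixed design points $X_i$, all $Q\in\Omega$, and all independent $Y_i$ with $P(Y_i\le Q(X_i))=u$. Define $\mathcal L_n^{\rm c}$ like $\mathcal L_n$, with the infimum taken over these intervals.

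**Theorem 4 (Cost of Conditional Coverage).** *We have*

$$
n^{-(s-q)(a_0\wedge a_1)}\lessapprox\mathcal L_n^{\rm c}\lessapprox n^{-(s-q)(a_0\wedge a_1)}.
$$

For $k=0$, the threshold for conditional coverage is therefore $s=d$ in every dimension. The table gives some examples. Each entry is the exponent of $1/n$ in the length.

| Functional | $d$ | $s$ | Classical | Distribution-free | Conditionally valid |
|---|---|---|---|---|---|
| $k=0$ | 1 | 3/4 | 1/2 | 1/2 | 3/7 |
| $k=0$ | 2 | 1 | 1/2 | 9/20 | 1/3 |
| $k=0$ | 3 | 2 | 1/2 | 19/42 | 2/5 |
| $k=0$ | 5 | 4 | 1/2 | 4/9 | 4/9 |
| $k=q=1$ | 5 | 2 | 1/5 | 25/153 | 1/7 |

## 5. Inference under Monotonicity Alone

Economic theory often gives the sign of a slope but no smoothness constant. The collision bound can use this information in place of the Hölder ball.

**Theorem 5 (Monotone Quantile Functions).** *Let $k=0$, and let $w$ be supported in a closed cube $S\subset(0,1)^d$. In (2.1), replace $\Omega$ by the set of all coordinatewise nondecreasing functions. Call a law regular if it satisfies Condition R with $s=1$ and has $Q_u\in\Omega(1,M)$. Then the optimal length is, up to logarithms,*

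$$
n^{-1/2}+n^{-\frac1{d+2}-\frac1{d+3}}.
$$

*For $d=1$, there is a band with finite-sample coverage that satisfies the conclusion of Theorem 2(2).*

With price as the only covariate, downward-sloping demand is thus enough for finite-sample and asymptotically efficient inference on a weighted average elasticity.

## Appendix A. Proofs for Section 3

### A.1. Some Preliminary Lemmas

**Lemma 1 (Oscillation).** *There is $c_0=c_0(s,d,L)>0$ with the following property. If $\delta\in\Omega-\Omega$, $\|\delta\|_\infty\le t$ and $0<\lambda\le1$, then $\delta$ oscillates by at most $\lambda t$ on every box with sides at most $c_0t^{1/s}\lambda^{1/\bar s}$.*

*Proof.* For $s\le1$ this is the Hölder condition. For $s>1$ it suffices to show that $\|\nabla\delta\|_\infty\lesssim t^{1-1/s}$, which is clear if $t\ge1$. If $t<1$, each point $x$ lies in a subcube of side $t^{1/s}$. On that subcube, the Taylor polynomial of degree $[s]$ of $\delta$ at $x$ is $O(t)$. By equivalence of norms on polynomials, its gradient is $O(t^{1-1/s})$. ∎

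From now on we condition on the pilot samples when we consider the main sample.

**Lemma 2 (Collision Statistic).** *If $\xi$ has mean $\mu$ and covariance $\Sigma$, then with probability at least $1-(2/3)^\ell$,*

$$
\big|\mathsf M(\xi)-\|\mu\|^2\big|\le\tfrac12\|\mu\|^2+12\|\Sigma\|_F/N_1.
$$

*Proof.* Put $t=\|\Sigma\|_F/N_1$. Each inner product has mean $\|\mu\|^2$ and variance $2\mu'\Sigma\mu/N_1+t^2\le2\|\mu\|^2t+t^2$. Three standard deviations are at most $\|\mu\|^2/2+12t$. So each pair violates the bound with probability at most $1/9$, and the median does so with probability at most $2^\ell9^{-\ell/2}$. ∎

Write $P$ also for the law of $(X,E)$. Define the signed measures $\mu_\pm=v_\pm\,dP-W_\pm\,dx\,de$. Summing over the bins of level $j$, put

$$
\Gamma_j=\sum_BP(B)^2,\qquad \|\mu_\pm\|_j^2=\sum_B\mu_\pm(B)^2.
$$

The vectors that define $\gamma_j$ and $\Delta_j^\pm$ have covariance matrices bounded by $\operatorname{diag}(P(B))$ and $\bar v^2\operatorname{diag}(P(B))$. Their Frobenius norms are therefore at most $\sqrt{\Gamma_j}$ and $\bar v^2\sqrt{\Gamma_j}$. By Lemma 2, with probability at least $1-3(J+1)(2/3)^\ell$, we have for all $j$

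$$
\sqrt{\Gamma_j}\le\gamma_j\lesssim\sqrt{\Gamma_j}+\frac1{N_1},\qquad
\|\mu_\pm\|_j^2\le\Delta_j^\pm\lesssim\|\mu_\pm\|_j^2+\frac{\bar v^2\gamma_j}{N_1}. \tag{A.1}
$$

**Lemma 3 (Chaining over Bins).** *Suppose that $|\delta|\le r$ on $S$. Suppose also that, for each $j\le J$, the oscillation of $\delta$ averaged over the boxes of $\mathcal D_j$ is at most $\sigma_j$. Then, for any law $P$,*

$$
|\mu_\pm(\chi_\delta)|\le2\sigma_J\|W\|_\infty|S|+2\sum_{j=0}^J\sqrt{m_j}\,\|\mu_\pm\|_j.
$$

*Proof.* On each $D\in\mathcal D_j$, let $\delta_j$ be $\sup_D\delta$ rounded up to a multiple of $\sigma_j$. Then $r\ge\delta_0\ge\dots\ge\delta_J\ge\delta$, and the average of $\delta_j-\delta$ over $S$ is at most $2\sigma_j$. Since $v_\pm\ge0$ and $\chi_\delta\le\chi_{\delta_J}$,

$$
\mu_\pm(\chi_\delta)\le\mu_\pm(\chi_{\delta_J})+\int W_\pm(\delta_J-\delta)\le\mu_\pm(\chi_{\delta_J})+2\sigma_J\|W\|_\infty|S|.
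$$

Put $\delta_{-1}=0$ and write $\chi_{\delta_J}=\sum_j(\chi_{\delta_j}-\chi_{\delta_{j-1}})$. The average of $|\delta_j-\delta_{j-1}|$ is at most $4\sigma_j$. Hence the $j$-th term is a signed sum of the indicators of at most $4m_j$ distinct bins of level $j$. The Cauchy–Schwarz inequality now bounds $\mu_\pm(\chi_\delta)$ from above as claimed. Rounding $\inf_D\delta$ down gives the bound from below. ∎

### A.2. Proof of Theorem 1

Fix an index. By Hoeffding's inequality, $Q_u\in\mathcal G$ except with probability $2e^{-2\ell}$. Suppose that this holds and that the procedure does not report $\mathbb R$. Then $|R(\delta^*)|\le R_1$ and $\|\delta^*\|_\infty\le r$.

By Bernstein's inequality, except with probability $2e^{-\ell}$,

$$
|(\mathbb P_N-P)v\chi_{\delta^*}|\le\bar v\big\{(2\ell\,P|\chi_{\delta^*}|/N)^{1/2}+2\ell/N\big\},
$$

where $\chi_{\delta^*}$ is restricted to $x\in S$. This function is supported on the $2m_0$ bins of level zero, so $P|\chi_{\delta^*}|\le\sqrt{2m_0\Gamma_0}$.

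We also have

$$
R(\delta^*)=(\mathbb P_N-P)v\chi_{\delta^*}+\mu_+(\chi_{\delta^*})-\mu_-(\chi_{\delta^*}).
$$

Lemma 1 shows that Lemma 3 applies to $\delta^*$. So $|R(\delta^*)|\le R_2$ on the event (A.1). Summed over $I$, the probabilities of all excluded events are at most $(3J+7)|I|(2/3)^\ell\le\alpha/n$.

Given $X_i$, the events $\{Y_i\le Q_u(X_i)\}$ are nested and have probabilities $u$. They therefore have the same joint law as the events $\{U_i^*\le u\}$. Consequently, the pivotal term in (3.2) is at most $c^*\,\widehat{\rm se}$ in absolute value at all indices, except with probability $\alpha-\alpha/n$. The theorem follows from (3.2) and the definition of $B_n$. ∎

### A.3. Proof of Theorem 2

All bounds in this subsection hold simultaneously over $I$, with probability tending to one uniformly over $\mathcal R$. Bernstein's inequality is always applied with failure probability $n^{-C}$ for a large $C$.

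**Lemma 4 (Pilot Estimators).** *We have $Q_u\in\mathcal G$, $\operatorname{diam}\mathcal G\le r$ and $\|\tilde\pi-\pi_u\|_\infty\lessapprox\epsilon$. Consequently, $\bar v\lesssim1$, and the densities of $\mu_\pm$ are $\lessapprox\epsilon$ in absolute value on $S\times[-r,r]$.*

*Proof.* The first claim was shown in Section A.2. Suppose that $g\in\Omega$ and $\|g-Q_u\|_\infty\ge r/2$. Let $D$ be the cube of (3.1) that contains a maximizer of $|g-Q_u|$. By Lemma 1, either $g\ge Q_u+r/4$ on all of $D$, or $g\le Q_u-r/4$ on all of $D$.

The sum in (3.1) is monotone in $g$, so it suffices to evaluate it at $Q_u\pm r/4$. There its mean has the appropriate sign and absolute value $\gtrsim n_0r/H$. Its deviation from the mean, and the threshold in (3.1), are both $\lesssim(n_0\log n/H)^{1/2}$. The mean is larger by a factor of order $\log n$. Hence $g\notin\mathcal G$, and $\operatorname{diam}\mathcal G\le r$.

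The density of $(X,E)$ is $p_u(x,e-\delta^*(x))=\pi_u(x)+O(|e|+r)$. The projection $\Pi$ is bounded in sup norm, so the bias of $\tilde\pi$ is $O(\epsilon+r)=O(\epsilon)$. Bernstein's inequality for its coefficients bounds its random error by $C\{\log n/(n_0\epsilon^{1+d/s})\}^{1/2}\lessapprox\epsilon$. The remaining claims follow from R.2 and R.3. ∎

**Lemma 5 (Size of the Two Bounds).**

*(1) Let $n^{-1}\le t\le r$, and suppose that $t\ge b^s$ if $k\ge1$. Then*

$$
R_1\lessapprox b^k(r\epsilon+t)+\max_{\sigma\in\{t,r\}}\Big(\frac{b^k\sigma^{1-\bar d/s}}n\Big)^{1/2}+\frac{t^{-\bar d/s}}n.
$$

*(2) If $k<d$ and $a\le a_2$, then*

$$
R_2\lessapprox b^k\big\{r\epsilon+r(nb^k)^{-\tau}\big\}+(b^kr/n)^{1/2}.
$$

*Proof.* (1) By Lemma 4, $|Pv\chi_\delta-\int W\delta|\lessapprox b^kr\epsilon$ for every $\delta\in\mathcal G-\tilde Q$. It remains to bound $(\mathbb P_N-P)v\chi_\delta$.

For $\sigma\ge t/2$, the slab is covered by $O(\sigma^{-\bar d/s})$ cubes of side $O(\sigma^{1/s})$. Round the Taylor coefficients of $g\in\mathcal G$ on these cubes. This shows that $\mathcal G-\tilde Q$ has a $\sigma$-net, in the sup norm on $S$, of log-cardinality $\lessapprox\sigma^{-\bar d/s}$.

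Take such nets for $\sigma=r,r/2,\dots$, starting with $\{0\}$ and stopping at the first $\sigma\le t$. Let $\delta_\sigma$ be the net point that approximates $\delta$. Then $v\chi_\delta$ is the sum of the links $v(\chi_{\delta_\sigma}-\chi_{\delta_{2\sigma}})$ and a final error. At the last scale, this error is bounded by $|v|1\{|e-\delta_\sigma(x)|\le\sigma\}$, whose mean is $O(b^kt)$.

The links and this last function are bounded and have variance $O(b^k\sigma)$. By Bernstein's inequality and a union bound, their centered empirical means are

$$
\lessapprox\big(b^k\sigma^{1-\bar d/s}/n\big)^{1/2}+\sigma^{-\bar d/s}/n.
$$

Summing over the $O(\log n)$ scales proves (1).

(2) Level $j$ has $2^{j+1}m_j$ bins, each of volume at most $b^k\sigma_j/m_j$. By Lemma 4,

$$
\Gamma_j\lesssim b^{2k}r\sigma_j/m_j,\qquad \|\mu_\pm\|_j^2\lessapprox\epsilon^2b^{2k}r\sigma_j/m_j.
$$

Thus (A.1) gives

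$$
(m_j\Delta_j^\pm)^{1/2}\lessapprox b^kr\epsilon+(b^k/n)^{1/2}(r\sigma_jm_j)^{1/4}+\sqrt{m_j}/n. \tag{A.2}
$$

We have $m_j\asymp h_j^{-\bar d}(1+b/h_j)^k$. Since $\bar d/\bar s\ge1$, the last two terms of (A.2) are largest, up to constants, at $j=J$.

The inequality $a\le a_2$ gives $\sigma_J\asymp r(nb^k)^{-\tau}\lessapprox b^s$, so $h_J\lesssim\sigma_J^{1/s}\lessapprox b$. Since $r^{-d/s}\le nr^2$, it follows that

$$
m_J\lessapprox b^kh_J^{-d}\lesssim nb^kr^2\,2^{Jd/\bar s}.
$$

Moreover, $nb^k\asymp2^{J(3+d/\bar s)}$. Substituting, the last two terms of (A.2) are $\lessapprox b^kr2^{-J}$ and $\lessapprox b^kr2^{-3J/2}$.

The same estimates give $\sqrt{m_0}\,\gamma_0\lessapprox b^kr$. Since $nb^kr\ge1$, the first term of $R_2$ is $\lessapprox(b^kr/n)^{1/2}$. This proves (2). ∎

*Proof of Theorem 2.* Up to logarithms, $r\epsilon=n^{-\kappa_0}$ with $\kappa_0=\rho+s/(3s+d)$. If $s\ge d$, then $\kappa_0\ge7/12>sa_0$. If $s<d$, then $\kappa_0\ge sa_1$, because

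$$
(5s+2d)(s+d)-(2s+d)(3s+d)=d^2+2sd-s^2>0.
$$

In all cases $\kappa_0\ge\rho+\tau\ge sa_2$. Hence $r\epsilon\lessapprox b^s$.

(1) Hoeffding's inequality gives $c^*\lesssim\sqrt{\log n}$, and Bernstein's inequality gives $\mathbb P_Nv^2\lesssim b^k$. Since $a\le a_0$, we obtain $c^*\,\widehat{\rm se}\lessapprox(b^k/n)^{1/2}\le b^{k+s}$.

Suppose that $a\le a_1$, and apply Lemma 5(1) with $t=b^s$. The last term is $b^{k-d}/n\le b^{k+s}$. At $\sigma=t$, the middle term is the geometric mean of this quantity and $b^{k+s}$. If instead the maximum is at $\sigma=r$, then $s\ge\bar d$ and the middle term is at most $(b^k/n)^{1/2}$. So $R_1\lessapprox b^{k+s}$.

If $a>a_1$, then $k<d$ and $a\le a_2$, and Lemma 5(2) gives $R_2\lessapprox b^{k+s}$. In both cases $|C(u,z)|\lessapprox b^{s-q}$.

(2) Here $s>d$ or $\rho+\tau>1/2$, and in either case $\kappa_0>1/2$. In the first case apply Lemma 5(1) with $t=n^{-s/(s+d)}$. In the second apply Lemma 5(2). We obtain $R_1\wedge R_2\le n^{-1/2-c}$ for some $c>0$.

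Lemma 4 and Hoeffding's inequality give $n\,\widehat{\rm se}^2/\mathcal V(u)\to1$ uniformly over $I$, and Condition R keeps $\mathcal V(u)$ away from zero. The weights are bounded. So the Berry–Esseen theorem gives $c^*\ge\Phi^{-1}(1-\alpha/2)-o_P(1)$, with equality when $|I|=1$. This proves (2). ∎

## Appendix B. Proofs for Section 4

We write $\theta$ for $\theta_z$, and we redefine the symbols $h_j$, $\sigma_j$ and $J$. After a change of sign, we may assume that $w$ is bounded below by a positive constant on a cube $D^*\subset(0,1)^{\bar d}$. Fix a smooth function $\eta(x)=\eta_1(x_1)\eta_2(x_2)$ supported in $(-1/2,1/2)^d$, with $\eta_2\not\equiv0$ and $\partial^\nu(\eta_1^2)(0)>0$.

### B.1. Proof of Theorem 3

We use the following standard reduction. Take two priors on $\mathcal P_0$, the first supported on the laws $P_g$. Suppose that the two laws of the sample are within $o(1)$ in total variation. Suppose also that, with probability tending to one, $\theta(Q_u)\le t_n/4$ under the first prior and $\theta(Q_u)\ge3t_n/4$ under the second. Then, under the first prior, $C_n$ meets both half-lines with probability at least $1-2\alpha-o(1)$. On that event $|C_n|\ge t_n/2$.

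Suppose first that $a=a_0$, and let $b=n^{-a_0}$. Compare $P_0$ with $P_g$, where

$$
g(x)=b^s\eta_1^2\big((x_1-z)/b\big)\,\eta_3(x_2)/\log n
$$

and $\eta_3\ge0$ is a fixed smooth bump in $D^*$. Then $g\in\Omega$ for large $n$, $n\|g\|_2^2\to0$, and $\theta(g)\asymp b^{s-q}/\log n$. The reduction proves the theorem in this case.

From now on $a=a_1\vee a_2<a_0$. In particular $\bar d\ge1$.

**Step 1 (A tree of cubes).** Put $\varepsilon=1/\log n$ and $\Lambda=\log^{s+3}n$, and define

$$
h_0=n^{-1/(2s+d)},\qquad h_{j+1}=(1-\varepsilon)h_j/2,\qquad \sigma_j=h_j^s/\Lambda.
$$

Let $J$ be the first index with $h_J\le n^{-a}$, and write $h=h_J$ and $\sigma=\sigma_J$.

All cubes below are $d$-dimensional and centered on the slice $\{x_1=z\}$. As *roots*, take $\asymp h_0^{-\bar d}$ disjoint cubes of side $h_0$ whose $x_2$-projections lie in $D^*$. The *core* of a cube of side $h_j$ is the concentric cube of side $(1-\varepsilon)h_j$. It contains $2^{\bar d}$ disjoint cubes of side $h_{j+1}$, which are the *children* of that cube. The cubes of level $J$ are the *leaves*. Since $J\lesssim\log n$, we have $(1-\varepsilon)^J\gtrsim1$, so there are $\asymp h^{-\bar d}$ leaves.

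**Step 2 (A random surface).** Put $d_0=0$ if $s\le1$ and $d_0=d$ if $s>1$. For each cube $D$ of level $j<J$, with center $x_D$, let

$$
A_D(x)=\sigma_j\Big(\xi_{D,0}+\sum_{i=1}^{d_0}\xi_{D,i}\,(x-x_D)_i/h_j\Big),
$$

where the $\xi_{D,i}$ are independent and uniform on $[-1,1]$. Let $g_D$ be $A_D$ times a smooth cutoff that is supported inside $D$ and equals one on its core. The cutoff can be chosen with $i$-th derivatives $O((\varepsilon h_j)^{-i})$. Put $g=\sum_Dg_D$.

Each level contributes $O(\varepsilon^{-s-1}/\Lambda)$ to the Hölder norm of $g$. So that norm is $O(1/\log n)$, and $\|g\|_\infty\lesssim\sigma_0$. The first prior is the law of $P_g$.

**Step 3 (A perturbation along the surface).** Let $p(e)=\phi(e+\Phi^{-1}(u))$, let $F$ be its distribution function, and put $\lambda=\frac12\min_{|e|\le2}p(e)$.

Choose a smooth $\Psi$ supported in $(-1,1)$, with $\Psi(t)=1+t$ for $|t|\le1/2$ and $\int t^i\Psi(t)\,dt=0$ for $0\le i\le d$. The moment conditions can be met by adjusting $\Psi$ on $(1/2,1)$. Put $\psi=\Psi'$. Scale $\eta$ so that $\|\eta\|_\infty\le1/4$ and $p(0)\|\eta\|_\infty\|\psi\|_\infty\le\lambda$, and put $\varphi=\eta/\sqrt{1+\eta^2}$.

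Attach independent random signs $\omega_D$ to the leaves, and let $\zeta(x)=\sum_D\omega_D\varphi((x-x_D)/h)$. Under the second prior, $X$ is uniform and the conditional density of $Y$ is

$$
p(y-g(x))+p(0)\,\zeta(x)\,\psi\big((y-g(x))/\sigma\big). \tag{B.1}
$$

This lies between $1/2$ and $3/2$ times $p(y-g(x))$. Its $u'$-quantile is $g(x)+\sigma t$, where $t$ solves

$$
\frac{F(\sigma t)-u'}{p(0)\sigma}+\zeta(x)\Psi(t)=0. \tag{B.2}
$$

If $|F^{-1}(u')|\ge\sigma$, the solution does not depend on $\zeta$. Otherwise it lies in $[-1,1]$. There, the $t$-derivative of the left side is at least $\lambda/p(0)$, and all its derivatives are bounded. So the solution is a smooth function of $\zeta$, with derivatives bounded uniformly in $n$ and $u'$.

Every quantile curve is therefore $F^{-1}(u')+g$ plus a function of Hölder norm $O(\sigma h^{-s})=O(1/\Lambda)$. Since $F^{-1}(u)=0$, the law (B.1) belongs to $\mathcal P_0$ for large $n$.

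**Step 4 (Separation).** For $u'=u$, the first term of (B.2) converges to $t$ on $[-1,1]$, with all derivatives. Hence the solution $G_n(\zeta)$ converges to $-\zeta/(1+\zeta)$, with all derivatives. In the same sense,

$$
\tfrac12\{G_n(\varphi)+G_n(-\varphi)\}\to\frac{\varphi^2}{1-\varphi^2}=\eta^2.
$$

Thus the perturbation of the density has mean zero, but the perturbation of the quantile does not.

Each leaf contributes to $\theta(Q_u-g)$ an independent term of size $O(\sigma h^{\bar d-q})$, whose mean is positive and of that exact order. So $\theta(Q_u-g)=t_n(1+o_P(1))$ for a deterministic sequence

$$
t_n\asymp\sigma h^{-q}\asymp n^{-(s-q)a}/\Lambda.
$$

The variables $\theta(g_D)$ are independent and centered. Level $j$ has $O(h_j^{-\bar d})$ of them, each of size $O(h_j^{s-q+\bar d})$. Therefore

$$
\operatorname{Var}\theta(g)\lesssim h_0^{2s-2q+\bar d}=\frac{h_0^{-2q-k}}n\le\frac{h^{-2q-k}}n=o(t_n^2),
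$$

where the last step uses $a<a_0$. The two priors are thus separated as the reduction requires.

**Step 5 (Reduction to an overlap).** It suffices to bound the total variation distance for a Poisson sample of mean size $2n$, which contains $n$ observations with probability tending to one. For Poisson laws $\mathsf P_i$ with intensities $f_i$,

$$
\int\frac{d\mathsf P_1\,d\mathsf P_2}{d\mathsf P_0}=\exp\int\frac{(f_1-f_0)(f_2-f_0)}{f_0}. \tag{B.3}
$$

Given $g$ and the signs, write the sample as the union of two independent Poisson processes. Revealing them separately can only increase the distance.

The first process has intensity $2n[p(y-g(x))-\lambda1\{|y|\le1\}]$ under both priors. This intensity is at least $np(y-g(x))$. The second has intensity $2n\lambda1\{|y|\le1\}$ under the first prior. Under the second prior, $2n$ times the last term of (B.1) is added to it.

Under both mixtures, the data above different roots are independent. Outside the roots the mixtures agree. Fix one root, let $O_g$ be the law of the first process above it, and put

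$$
\bar O=\mathbb E\,O_g,\qquad \mathcal K(g,g')=\int\frac{dO_g\,dO_{g'}}{d\bar O}.
$$

For an independent copy $g'$ of $g$, we have $\mathbb E\mathcal K(g,g')=1$. By the Cauchy–Schwarz inequality, the convexity of $1/x$, and (B.3),

$$
\mathcal K\le\sup_{g,g''}\int\frac{(dO_g)^2}{dO_{g''}}\le\exp(Cnh_0^d\sigma_0^2)\le2.
$$

Let $\mathsf R(t)=\int\psi(y)\psi(y+t)\,dy$. For a leaf $D$, define the *overlap*

$$
\varrho_D(\delta)=\int\varphi^2(x)\,\mathsf R\big(\delta(x_D+hx)/\sigma\big)\,dx.
$$

Put $\sqrt\kappa=2np(0)^2\sigma h^d/\lambda$. By (B.3), the chi-square divergence between the two mixtures above the root satisfies

$$
1+\chi^2=\mathbb E\Big[\mathcal K(g,g')\exp\Big\{\sqrt\kappa\sum_D\omega_D\omega_D'\,\varrho_D(g-g')\Big\}\Big].
$$

Here the sum is over the leaves in the root, and $\omega'$ is an independent copy of the signs. Averaging over the signs and using $\cosh x\le e^{x^2}$, we obtain

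$$
\chi^2\le2\,\mathbb E\Big[\exp\Big\{\kappa\sum_D\varrho_D^2(g-g')\Big\}-1\Big]. \tag{B.4}
$$

**Step 6 (The overlap on one leaf).** Let $\mathcal A$ be the space of constant functions if $d_0=0$, and of affine functions if $d_0=d$. Give it Lebesgue measure $dA$, taking as coordinates the value at a point and, in the affine case, the gradient. This measure does not depend on the point chosen. If $D$ has level $j<J$, the density of $A_D$ is at most $1/V_j$, where

$$
V_j=\sigma_j(\sigma_j/h_j)^{d_0}.
$$

We claim that, for every leaf $D$ and every continuous function $\delta$,

$$
\int_{\mathcal A}\varrho_D^2(\delta+A)\,dA\lesssim V_J. \tag{B.5}
$$

By rescaling, we may take $\sigma=h=1$ and $x_D=0$. For $d_0=0$, Minkowski's inequality bounds the integral by $\|\varphi^2\|_1^2\|\mathsf R\|_2^2$.

For $d_0=d$, write $A(x)=t+\beta'x$. The Fourier transform of $\varrho_D(\delta+A)$ in $t$ is

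$$
\hat{\mathsf R}(\xi)\int\varphi^2(x)e^{i\xi\delta(x)}e^{i\xi\beta'x}\,dx.
$$

Apply Plancherel's theorem first in $t$ and then in $\beta$, as in the theory of the Radon transform [20]. The integral in (B.5) equals

$$
(2\pi)^{d-1}\|\varphi^2\|_2^2\int|\hat\psi(\xi)|^4|\xi|^{-d}\,d\xi.
$$

This does not depend on $\delta$, and it is finite because $\hat\psi$ vanishes to order more than $d$ at zero.

**Step 7 (Recursion over the tree).** For a cube $D$ of level $j$, define

$$
Z_D(\delta)=\mathbb E\exp\Big\{\kappa\sum_{\text{leaves }D''\subset D}\varrho_{D''}^2\Big(\delta+\sum_{D'\subseteq D}g_{D'}\Big)\Big\}-1,
$$

with $g_{D'}=0$ for leaves. Taking suprema over cubes of level $j$ and continuous $\delta$, put

$$
\mathsf S_j=\sup Z_D(\delta),\qquad \mathsf I_j=\sup\int_{\mathcal A}Z_D(\delta+A)\,dA.
$$

Since $a\ge a_1$, we have $\kappa\lesssim\Lambda^{-2}$. The overlaps are bounded, so (B.5) gives $\mathsf S_J\le C_1\kappa$ and $\mathsf I_J\le C_1\kappa V_J$ for a constant $C_1$.

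Now let $j<J$. On the children of $D$ we have $g_D=A_D$, and the subtrees of the children are independent. Hence

$$
Z_D(\delta)=\mathbb E\prod_{D'\text{ child}}\big(1+Z_{D'}(\delta+A_D)\big)-1
\le e^{2^{\bar d}\mathsf S_{j+1}}\sum_{D'\text{ child}}\mathbb E\,Z_{D'}(\delta+A_D).
$$

Translation invariance of $dA$ and the bound on the density of $A_D$ now give

$$
\mathsf I_j\vee(V_j\mathsf S_j)\le2^{\bar d}e^{2^{\bar d}\mathsf S_{j+1}}\,\mathsf I_{j+1}. \tag{B.6}
$$

Put $y_j=\kappa2^{\bar d(J-j)}V_J/V_j$. This is a geometric sequence with $y_J=\kappa\lesssim\Lambda^{-2}$. To bound $y_0$, use $2^J\le h_0/h$ and the identity $s+d_0(s-1)=s/\tau-2s-d$. They give

$$
h_0^{-\bar d}y_0\lesssim\Lambda^{-2}n^2h^{2s+d+k}\Big(\frac h{h_0}\Big)^{s/\tau-2s-d}
=\Lambda^{-2}\big(n^{\rho+\tau}h^{s+k\tau}\big)^{1/\tau}\le\Lambda^{-2}, \tag{B.7}
$$

where the last step uses $a\ge a_2$. Therefore $y_j\lesssim\Lambda^{-2}$ for every $j$.

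Backward induction in (B.6) now shows that $\mathsf S_j\le2C_1y_j$ for all $j$ when $n$ is large. Indeed, as long as this bound holds at all later indices, the product of the exponential factors is at most $\exp(CJ\Lambda^{-2})\le2$.

**Step 8 (Conclusion).** Condition on $g'$ in (B.4). The divergence above each root is then at most $2\mathsf S_0\lesssim y_0$. There are $O(h_0^{-\bar d})$ roots, so by (B.7) the total chi-square divergence is at most $\exp(C\Lambda^{-2})-1\to0$. Together with Step 4, the reduction proves the theorem. ∎

### B.2. Proof of Theorem 4

For the upper bound, use $a_0\wedge a_1$ in place of $a$ in Section 3, and use $R_1$ in place of $R_1\wedge R_2$. The coverage proof then needs only Hoeffding's inequality for (3.1) and the law of the pivotal term. Both hold given the covariates. The width is bounded as in the case $a\le a_1$ of Theorem 2.

For the lower bound, the two-point argument in Section B.1 gives the exponent $a_0$. To obtain the exponent $a_1$, we write $P_0$ as a mixture of two-point laws, in the spirit of [19].

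Draw $X_i$ uniformly. Independently draw $Y_i^-$ and $Y_i^+$ from the density $p$ conditioned on $(-\infty,0]$ and on $(0,\infty)$, respectively. Set $Y_i=Y_i^-$ with probability $u$, and $Y_i=Y_i^+$ otherwise. The sample then has law $P_0$.

Given all the triples $(X_i,Y_i^-,Y_i^+)$, every $g\in\Omega$ with $0\le g(X_i)<Y_i^+$ for all $i$ satisfies the quantile restriction. For any such $g$ chosen from the triples, a conditionally valid interval contains both $0$ and $\theta(g)$ with probability at least $1-2\alpha$.

Take $\asymp h^{-\bar d}$ disjoint cubes of side $h=n^{-a_1}$, centered on the slice $\{x_1=z\}$ and projecting into $D^*$. Call a cube *free* if it contains no $X_i$ with $Y_i^+\le h^s/\log n$. A cube fails to be free with probability $O(nh^{d+s}/\log n)=o(1)$. Put

$$
g(x)=\frac{h^s}{\log n}\sum_{D\text{ free}}\eta^2\big((x-x_D)/h\big).
$$

This function meets the requirements above for large $n$. With probability tending to one, at least half of the cubes are free, and then $\theta(g)\gtrsim h^{s-q}/\log n$. ∎

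## Appendix C. Proof of Theorem 5

*Lower bound.* Use the construction of Section B.1 with $s=1$, and add the sum of the coordinates of $X$ to $Y$. Before this known shift, all quantile curves have Lipschitz constant $o(1)$. After it they are all nondecreasing, and the shifted laws $P_g$ are regular for large $M$. For $s=1$ and $k=0$ we have $a_2=1/(d+2)+1/(d+3)>a_1$, which gives the stated rate.

*Upper bound.* Follow Section 3 with $s=1$, with three changes:

1. Let $\mathcal G$ consist of the nondecreasing functions that satisfy (3.1), and measure its diameter on the cube $S$.
2. Put $\hat L=1+2r+\operatorname{osc}_S\tilde Q$. Let $\mathcal D_j$ divide $S$ into $M_j^d$ equal cubes, where $M_j$ is the least power of two that is at least $2d\hat L/\sigma_j$.
3. Use $R_2$ in place of $R_1\wedge R_2$.

Suppose that $Q_u\in\mathcal G$ and $\operatorname{diam}\mathcal G\le r$. Then both $Q_u$ and $\tilde Q$ oscillate by at most $\hat L$ on $S$. The oscillation of a nondecreasing function on a cube is at most its increment between the two extreme corners. These increments telescope along the diagonals of $\mathcal D_j$, of which there are at most $dM_j^{d-1}$.

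The average oscillation of $\delta^*$ over $\mathcal D_j$ is therefore at most $2d\hat L/M_j\le\sigma_j$. So Lemma 3 applies, and the proof of Theorem 1 gives finite-sample coverage.

Now suppose that the law is regular. Let $g$ be nondecreasing, with $g(x)\ge Q_u(x)+r/2$ at a point $x$ of a fixed compact neighborhood of $S$ in $(0,1)^d$. Consider the cube of (3.1) that lies diagonally above the one containing $x$. On it,

$$
g\ge Q_u+r/2-O(n^{-1/(d+2)})\ge Q_u+r/4.
$$

The opposite deviation is handled in the same way, using the cube diagonally below. The proof of Lemma 4 therefore gives its conclusions on $S$.

Finally, $\hat L\asymp1$, so $m_j\asymp\sigma_j^{-d}$, as in the Hölder case with $s=1$. The proof of Lemma 5(2) gives

$$
R_2\lessapprox n^{-\frac1{d+2}-\frac1{d+3}}+\sqrt{r/n}.
$$

For $d=1$ this is $o(n^{-1/2})$. The proof of Theorem 2 completes the argument. ∎
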